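# A SHORT PROOF OF THE GAUSSIAN APPROXIMATION AND THE GUMBEL LIMIT FOR A LOCAL KENDALL TEST OF MONOTONICITY

Claude

*Autonomous unpublished manuscript*

We give a short proof of the null distribution theory for the supremum test of Ghosal, Sen and van der Vaart. Skorokhod's embedding and a one-dimensional Sobolev inequality take the place of empirical process theory. For a constant regression function, a continuous positive design density and a compactly supported kernel with square integrable derivative, we obtain the Gumbel limit whenever the bandwidth satisfies $h\to0$ and $nh^2/(\log n)^4\to\infty$. We also recover the stationary Gaussian approximation, with its original rate when the design density is Lipschitz, as the original proof requires. An example shows that continuity alone does not give that rate.

*Key words and phrases.* Extreme values, Kendall's tau, monotone regression, Skorokhod embedding, $U$-process.

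## 1. Introduction.

Let a response $Y$ depend on a real covariate $X$ through
$$Y=m(X)+\varepsilon,\tag{1.1}$$
with $\varepsilon$ independent of $X$. To test whether $m$ is increasing on an interval, Ghosal, Sen and van der Vaart (2000), cited below as GSV, compute a kernel-weighted Kendall's tau at every point and take the largest studentized discordance. The calibration of this test rests on two results for the case $m\equiv0$. Their Theorem 3.1 couples the studentized process with a stationary Gaussian process, and their Theorem 4.2 deduces a Gumbel limit for its supremum. Our purpose is to prove both by elementary means.

The proof in GSV uses the maximal inequalities for $U$-processes of Arcones and Giné (1993), with entropy bounds for products and projections of VC classes. It then applies the invariance principle of Rio (1994), a Komlós–Major–Tusnády construction, in two dimensions, and ends with the extreme value theorem for stationary Gaussian processes. Lee, Linton and Whang (2009) also proceed through Gaussian approximation and extreme value theory in testing stochastic monotonicity. Chen and Kato (2020) avoid the Komlós–Major–Tusnády construction for general $U$-processes, by means of new local maximal inequalities and Gaussian approximation of suprema. They couple the supremum rather than the process, and calibrate by the bootstrap.

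Two observations make these tools unnecessary here. First, the kernel of the $U$-process is discontinuous in the data but differentiable in the location parameter. Each remainder is therefore controlled by the pointwise moments of itself and its derivative. Second, the linear term involves the errors only through the partial sums of one sequence of independent uniform variables, listed in the order of the covariates. Stopping a Brownian motion produces these sums. Both devices are crude, yet they give exactly the rates in GSV.

We prove the Gumbel limit under the hypotheses of GSV, whose statement presupposes that a certain constant $\lambda$ is finite, and we dispense with their condition $h\log n\to0$. The Gaussian approximation needs one qualification. GSV state it for a continuous design density, but the proof of their Lemma 3.4 takes both the density and the kernel to be Lipschitz. We prove a bound in terms of the modulus of continuity of the density, which reduces to theirs in the Lipschitz case. Their rate is false for some continuous densities.

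The individual devices are classical. The linearization is that of Hoeffding (1948), as in GSV. Skorokhod embedding of sums ordered by a covariate goes back to Bhattacharya (1974), and integration by parts against a Brownian approximation to Bickel and Rosenblatt (1973). Our treatment of the Gaussian maximum is a simple case of the double sum method; see Piterbarg (1996) and, for triangular arrays, Qiao and Polonik (2015). It uses the cosine process as in Leadbetter, Lindgren and Rootzén (1983), and an elementary case of the Poisson approximation of Arratia, Goldstein and Gordon (1989). What is offered here is the resulting short proof.

Section 2 defines the statistic and lists the conditions. Section 3 gives the Gaussian approximation and Section 4 the limit law. Four lemmas are proved in Section 5. The Appendix, on which the proofs do not depend, discusses the hypotheses.

## 2. The test statistic.

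Let $(X_i,Y_i)$, $i\le n$, be independent observations from (1.1). Write $F$ and $G$ for the distribution functions of $X$ and $\varepsilon$. Let $T=[a,b]$ with $a<b$, and let $h=h_n$ be the bandwidth. We assume throughout:

**(A1)** $G$ is continuous, and $F$ has a density $f$ on $\mathbb R$ that is continuous and positive at every point of $T$.

**(A2)** The kernel $k$ is a symmetric probability density vanishing outside $[-1,1]$. It is absolutely continuous on $\mathbb R$, and $k'\in L_2$.

**(A3)** $h\to0$ and $nh^2\to\infty$.

With $w_i=k((X_i-t)/h)$, put
$$U_n(t)=\frac1{n(n-1)h^2}\sum_{i\ne j}\operatorname{sign}(Y_j-Y_i)\operatorname{sign}(X_i-X_j)\,w_iw_j,\tag{2.1}$$
$$\hat\sigma_n^2(t)=\frac4{3n(n-1)(n-2)h^4}\sum_{i,j,l\text{ distinct}}\operatorname{sign}(X_i-X_j)\operatorname{sign}(X_i-X_l)\,w_i^2w_jw_l.\tag{2.2}$$
The statistic is
$$S_n=\sup_{t\in T}\frac{\sqrt n\,U_n(t)}{\hat\sigma_n(t)}.$$
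The ratio may be defined arbitrarily where $\hat\sigma_n^2(t)\le0$. By Lemma 3.3, the probability that this occurs somewhere in $T$ tends to zero.

If $m$ is nondecreasing near $T$ and $h$ is small, every summand in (2.1) is at most its value for $m\equiv0$. We therefore take $m\equiv0$ from now on.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R)$. With $q(x)=\int\operatorname{sign}(x-y)k(y)\,dy$, set
$$\phi=\frac{qk}{\|qk\|},\qquad \rho(s)=\int\phi(x)\phi(x-s)\,dx,\qquad \lambda=\|\phi'\|^2.$$
These are the $\rho$ and $\lambda$ of GSV (see Remark A.1). Finally, set
$$L=\frac{b-a}h,\qquad \delta_n=n^{-1/4}h^{-1/2}\sqrt{\log n},\qquad \omega(h)=\sup_{t\in T,\ |x-t|\le h}|f(x)-f(t)|.$$
By (A1) and compactness, $\omega(h)\to0$. By (A3), $\log L=O(\log n)$.

## 3. Gaussian process approximation.

As usual in strong approximation, the following theorem refers to a copy of the sample on a suitable probability space.

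**THEOREM 3.1.** *Assume* (A1)–(A3) *and $m\equiv0$. There are centered stationary Gaussian processes $\xi_n$ on $[0,L]$, with continuous paths and covariance function $\rho$, such that*
$$\sup_{t\in T}\left|\frac{\sqrt n\,U_n(t)}{\hat\sigma_n(t)}-\xi_n\Big(\frac{t-a}h\Big)\right|=O_p\big(\delta_n+\omega(h)\sqrt{\log n}\big).\tag{3.1}$$
*If $f$ is Lipschitz near $T$, the right side is $O_p(n^{-1/4}h^{-1/2}\sqrt{\log n}+h\sqrt{\log n})$.*

We measure location in units of the bandwidth, writing $t=a+hs$ with $0\le s\le L$. A dot denotes differentiation in $s$. All order terms are uniform in $s$, and $n$ is taken large. Put
$$x_i=(X_i-a)/h,\qquad V_i=1-2G(\varepsilon_i),\qquad p(x)=f(a+hx).$$
The $x_i$ have density $hp$, and $p$ lies between two positive constants on $[-1,L+1]$. The $V_i$ are uniform on $[-1,1]$ and independent of the $x_i$. With $k_s=k(\cdot-s)$ and $\phi_s=\phi(\cdot-s)$, define
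$$g_s(x)=k_s(x)\int\operatorname{sign}(x-y)k_s(y)p(y)\,dy,\qquad v(s)=\|g_s\sqrt p\|,\qquad \gamma_s=\frac{g_s\sqrt p}{v(s)}.$$
Thus $\gamma_s$ is a unit vector supported in $[s-1,s+1]$. It equals $\phi_s$ when $p$ is constant there.

The proof uses four lemmas, which are established in Section 5. The first is the only maximal inequality needed for our processes.

**LEMMA 3.1.** *Let $\Gamma$ be a process with absolutely continuous paths on $[0,L]$, where $L\ge1$, and let $r\ge1$. If $E|\Gamma(s)|^r\le c^r$ and $E|\dot\Gamma(s)|^r\le c^r$ for almost all $s$, then*
$$E\sup|\Gamma|^r\le2L(2c)^r.$$
*If $\Gamma(s)$ and $\dot\Gamma(s)$ are centered normal with variances at most $c^2$, and $L\ge e$, then $E\sup|\Gamma|\le4ec\sqrt{\log L}$.*

**LEMMA 3.2.** *The curves $s\mapsto\gamma_s$ and $s\mapsto\phi_s$ are continuously differentiable in $L_2$, and*
$$\|\gamma_s-\phi_s\|+\|\dot\gamma_s-\dot\phi_s\|=O(\omega(h)).\tag{3.2}$$
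*Moreover, $1/v(s)=O(1)$ and $\int|g_s'(x)|\,dx=O(1)$.*

**LEMMA 3.3.** *Let $\sigma^2(s)=4v^2(s)/(3h)$ and $\Lambda(s)=\sqrt{3/(nh)}\,\sum_iV_ig_s(x_i)/v(s)$. Then*
$$\sup_s\left|\frac{\sqrt n\,U_n(a+hs)}{\sigma(s)}-\Lambda(s)\right|+\sup_s\left|\frac{\hat\sigma_n^2(a+hs)}{\sigma^2(s)}-1\right|=O_p(n^{-1/2}h^{-1}).$$

**LEMMA 3.4.** *Let $M(t)=\sqrt{3/n}\,\sum_iV_i\mathbf 1\{X_i\le t\}$. The sample can be constructed together with a standard Brownian motion $W$ so that*
$$\sup_{t\in\mathbb R}|M(t)-W(F(t))|=O_p(n^{-1/4}\sqrt{\log n}).$$

PROOF OF THEOREM 3.1. The process $x\mapsto W(F(a+hx))$ has independent increments with variance $hp(x)\,dx$. Hence the Wiener integrals
$$B(\psi)=\int\frac{\psi(x)}{\sqrt{hp(x)}}\,dW(F(a+hx)),\qquad\psi\in L_2[-1,L+1],$$
are jointly Gaussian and centered, with $EB(\psi_1)B(\psi_2)=\langle\psi_1,\psi_2\rangle$. Define
$$\zeta_n(s)=B(\gamma_s),\qquad \xi_n(s)=B(\phi_s).$$
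Then $\xi_n$ is stationary with covariance $\rho$. By Lemma 3.2, we may take the absolutely continuous versions obtained by integrating $B(\dot\gamma_s)$ and $B(\dot\phi_s)$. Lemma 3.1 and (3.2) give
$$\sup|\zeta_n|=O_p(\sqrt{\log n}),\qquad \sup|\zeta_n-\xi_n|=O_p(\omega(h)\sqrt{\log n}).\tag{3.3}$$

Next, integration by parts gives
$$\Lambda(s)-\zeta_n(s)=-\frac1{\sqrt h\,v(s)}\int(M-W\circ F)(a+hx)\,g_s'(x)\,dx.$$
By Lemma 3.2, $|\Lambda(s)-\zeta_n(s)|\le Ch^{-1/2}\sup|M-W\circ F|$. This holds almost surely for each $s$, and so, by continuity, for all $s$ at once. By Lemma 3.4, $\sup|\Lambda-\zeta_n|=O_p(\delta_n)$.

Since $n^{-1/2}h^{-1}\sqrt{\log n}=o(\delta_n)$, Lemma 3.3 and the first bound in (3.3) now yield, uniformly in $s$,
$$\frac{\sqrt n\,U_n(a+hs)}{\hat\sigma_n(a+hs)}=\big(1+O_p(n^{-1/2}h^{-1})\big)\big(\zeta_n(s)+O_p(\delta_n)\big)=\zeta_n(s)+O_p(\delta_n).\tag{3.4}$$
The second bound in (3.3) turns this into (3.1). □

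## 4. Distribution of the supremum statistic.

Put
$$a_n=\sqrt{2\log L},\qquad b_n=a_n+\frac1{a_n}\log\frac{\sqrt\lambda}{2\pi}.$$

**THEOREM 4.1.** *Assume* (A1), (A2) *and $m\equiv0$. If $h\to0$ and $nh^2/(\log n)^4\to\infty$, then for every $x$,*
$$P\{a_n(S_n-b_n)\le x\}\to\exp(-e^{-x}).$$
*Hence, for $0<\alpha<1$, the test that rejects when $S_n\ge b_n-a_n^{-1}\log\log(1-\alpha)^{-1}$ has asymptotic level $\alpha$.*

When $f$ is Lipschitz and $h\log n\to0$, this follows at once, as in GSV, from Theorem 3.1 and Theorem 8.2.7 of Leadbetter, Lindgren and Rootzén (1983). The direct argument below needs neither that theorem nor any rate for $\omega(h)$.

It uses two standard inequalities for continuous centered Gaussian processes on a compact set [Adler and Taylor (2007), Chapter 2].

* *Slepian's inequality.* If two processes have unit variance, and every increment of the first has variance at most that of the corresponding increment of the second, then the maximum of the first is stochastically smaller.
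* *Borell's inequality.* If all variances of $\Gamma$ are at most $\tau^2$, then $P\{\max\Gamma>E\max\Gamma+y\}\le e^{-y^2/(2\tau^2)}$ for $y\ge0$.

PROOF OF THEOREM 4.1. By (3.4), $S_n=\max\zeta_n+O_p(\delta_n)$, and $a_n\delta_n\to0$. It therefore suffices to show that $P\{\max\zeta_n\le u\}\to\exp(-e^{-x})$, where $u=b_n+x/a_n$. Let $Z_1,Z_2$ be independent standard normal variables and put $\nu=\sqrt\lambda\,e^{-u^2/2}/(2\pi)$. Then
$$L\nu\to e^{-x},\qquad P\{Z_1>u\}=o(\nu).$$
Fix $\eta\in(0,1)$.

*Step 1. Short intervals.* The cosine process $Z_1\cos\beta s+Z_2\sin\beta s$ exceeds $u>0$ on an interval of length $\ell\le\pi/\beta$ with probability
$$P\{Z_1>u\}+\frac{\beta\ell}{2\pi}e^{-u^2/2}.$$
Indeed, the corresponding planar region is a sector of angle $\beta\ell$ outside the circle of radius $u$, together with two quadrants, each congruent to $\{z_1>u,\ z_2>0\}$.

Over a distance $y$, an increment of this process has standard deviation $2|\sin(\beta y/2)|$, which is asymptotic to $\beta y$ as $y\downarrow0$. By (3.2), an increment of $\zeta_n$ has standard deviation $\|\phi_y-\phi_0\|+O(\omega(h)y)$, and $\|\phi_y-\phi_0\|\sim\sqrt\lambda\,y$. So we can fix a small $d\in(0,1)$ such that, for large $n$, Slepian's inequality applies on every interval $I\subset[0,L]$ of length at most $2d$, in both directions, with $\beta=(1\pm\eta)\sqrt\lambda$. It gives
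$$\Big|P\{\max_I\zeta_n>u\}-P\{Z_1>u\}-|I|\nu\Big|\le\eta|I|\nu.\tag{4.1}$$

Divide $[0,L]$ into $J=\lceil L/d\rceil$ closed cells of common length $\ell\in[d/2,d]$. Let $A_j$ be the event that $\zeta_n$ exceeds $u$ on the $j$th cell, and let $\pi_j=P(A_j)$. By (4.1),
$$\max_j\pi_j=O(\nu),\qquad \Big|\sum_j\pi_j-e^{-x}\Big|\le\eta e^{-x}+o(1).\tag{4.2}$$

*Step 2. Pairs of cells.* Applying (4.1) to two adjacent cells and to their union gives
$$P(A_{j-1}\cap A_j)\le4\eta\ell\nu+o(\nu).\tag{4.3}$$

The function $\rho$ is continuous and has compact support. Also $\rho(y)<1$ for $y\ne0$, because $\phi$ differs from its translates. By (3.2), for $s_1,s_2$ in nonadjacent cells, $\zeta_n(s_1)+\zeta_n(s_2)$ thus has variance at most $4-c$, where $c>0$ does not depend on $n$ or on the cells. Its expected maximum over the two cells is at most a constant $C$, by Lemma 3.1 on unit intervals. Borell's inequality gives, uniformly for $|i-j|\ge2$,
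$$P(A_i\cap A_j)\le\exp\Big(-\frac{(2u-C)^2}{8-2c}\Big)=o(\nu).\tag{4.4}$$

*Step 3. Multiplying over cells.* Since $\gamma_s$ is supported in $[s-1,s+1]$, the event $A_j$ is independent of $(A_i:i\le j-D)$, where $D=\lceil4/d\rceil+1$. Let $H_j$ be the event that none of $A_1,\dots,A_j$ occurs, with $H_j$ certain and $A_j$ empty for $j\le0$. Then $P(A_j\cap H_{j-D})=\pi_jP(H_{j-D})$. Replacing $H_{j-D}$ by $H_{j-1}$ on both sides, we get
$$|P(H_j)-(1-\pi_j)P(H_{j-1})|\le\sum_{j-D<i<j}\{P(A_i\cap A_j)+\pi_i\pi_j\}.$$
These errors add up along the recursion. As $D$ is fixed and $J=O(1/\nu)$, (4.2)–(4.4) give
$$\Big|P(H_J)-\prod_j(1-\pi_j)\Big|\le4\eta e^{-x}+o(1).$$
By (4.2), the product is within $\eta e^{-x}+o(1)$ of $\exp(-e^{-x})$. Since $H_J=\{\max\zeta_n\le u\}$ and $\eta$ is arbitrary, the theorem follows. □

## 5. Proof of Lemmas 3.1–3.4.

PROOF OF LEMMA 3.1. On a unit interval $I$ we have $\sup_I|\Gamma|\le\int_I(|\Gamma|+|\dot\Gamma|)$. By Minkowski's inequality, $E\sup_I|\Gamma|^r\le(2c)^r$. Sum over at most $2L$ unit intervals covering $[0,L]$. For the second assertion, take $r=\log L$ and use that a standard normal variable has $L_r$ norm at most $\sqrt r$. □

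PROOF OF LEMMA 3.2. By (A2), $s\mapsto k_s$ is continuously differentiable in $L_2$. The function $e_s=g_s\sqrt p$ is the value at $(k_s,k_s)$ of a bounded bilinear map on $L_2[-1,L+1]$. So it is continuously differentiable, with derivative given by the product rule. The same holds for $\phi_s$, which corresponds to a constant $p$.

The formulas for $e_s$ and $\dot e_s$ involve $p$ only on $[s-1,s+1]$, where $|p-p(s)|\le\omega(h)$. Replacing $p$ by the constant $p(s)$ therefore gives, in $L_2$,
$$e_s=c_s\phi_s+O(\omega(h)),\qquad \dot e_s=c_s\dot\phi_s+O(\omega(h)),\qquad c_s=p(s)^{3/2}\|qk\|.$$
In particular, $v=c_s+O(\omega(h))$ is bounded away from zero. Now (3.2) follows from
$$\gamma_s=e_s/v,\qquad\dot\gamma_s=\dot e_s/v-e_s\langle e_s,\dot e_s\rangle/v^3,\qquad\langle\phi_s,\dot\phi_s\rangle=0.$$
Finally, the product rule in $x$ gives $|g_s'|\le C(|k_s'|+k_s^2)$, which has bounded integral. □

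PROOF OF LEMMA 3.3. Put $N=nh$ and $\kappa_i=(k+|k'|)(x_i-s)$. By (A2), $E\kappa_i+E\kappa_i^2=O(h)$.

Almost surely, the summand in (2.1) equals
$$\Psi_{ij}=\operatorname{sign}(V_i-V_j)\operatorname{sign}(x_i-x_j)k_s(x_i)k_s(x_j).$$
It is symmetric in $i,j$, has mean zero, and satisfies $E(\Psi_{ij}\mid x_i,V_i)=hV_ig_s(x_i)$. Thus
$$\frac{\sqrt n\,U_n}{\sigma}-\Lambda=O(N^{-3/2})\,R,\qquad R=\sum_{i<j}\{\Psi_{ij}-hV_ig_s(x_i)-hV_jg_s(x_j)\},$$
where the order term is deterministic.

The terms of $R$ are centered given either of their two observations. They are therefore orthogonal, and each has second moment at most $E\Psi_{12}^2$. Differentiation in $s$ commutes with conditional expectation, so the same is true of $\dot R$, with $\dot\Psi_{12}$ in place of $\Psi_{12}$. Both $|\Psi_{12}|$ and $|\dot\Psi_{12}|$ are at most $\kappa_1\kappa_2$. Hence $ER^2+E\dot R^2=O(N^2)$, and Lemma 3.1 with $r=2$ gives $\sup|R|=O_p(N\sqrt L)$. The first supremum in the lemma is thus $O_p(\sqrt{L/N})=O_p(n^{-1/2}h^{-1})$.

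Let $Q(s)$ be the triple sum in (2.2). Then $EQ=n(n-1)(n-2)h^3v^2$, so $\hat\sigma_n^2/\sigma^2=Q/EQ$ and $1/EQ=O(N^{-3})$. Each term of $Q$ or of $\dot Q$ is bounded in absolute value by $C\kappa_i\kappa_j\kappa_l$. Terms with no common index are independent. For $c=1,2,3$, there are $O(n^{6-c})$ pairs of terms with $c$ common indices, each with covariance $O(h^{6-c})$. Hence $\operatorname{var}Q+\operatorname{var}\dot Q=O(N^5)$. Lemma 3.1, applied to $Q-EQ$, shows that the second supremum is also $O_p(\sqrt{L/N})$. □

PROOF OF LEMMA 3.4. Take $X_1,\dots,X_n$, a Brownian motion $W$, and variables $\theta_1,\dots,\theta_n$ uniform on $[0,1]$, all independent. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $W$ is at distance $\theta_j\sqrt{3/n}$ from $W(\tau_{j-1})$. By the strong Markov property and symmetry, the variables
$$\sqrt{n/3}\,\{W(\tau_j)-W(\tau_{j-1})\}$$
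are independent and uniform on $[-1,1]$.

Let $V_i$ be the $j$th of these variables when $X_i$ has rank $j$, and put $\varepsilon_i=G^{-1}((1-V_i)/2)$. The ranks are independent of $W$ and the $\theta_j$, so this sample has the required law. With $F_n$ the empirical distribution function of the $X_i$, the sum defining $M$ telescopes:
$$M(t)=W(\tau_{nF_n(t)}).$$

The exit time of Brownian motion from $[-r,r]$ has mean $r^2$ and second moment $5r^4/3$. So the differences $\tau_j-\tau_{j-1}$ are i.i.d., with mean $1/n$ and variance $O(n^{-2})$. Kolmogorov's maximal inequality gives $\max_j|\tau_j-j/n|=O_p(n^{-1/2})$. Since also $\sup|F_n-F|=O_p(n^{-1/2})$, we have
$$\sup_t|\tau_{nF_n(t)}-F(t)|=O_p(n^{-1/2}).$$
By Lévy's theorem, the modulus of continuity of $W$ on $[0,2]$ is almost surely $O(\sqrt{y\log(1/y)})$ as $y\downarrow0$. The lemma follows. □

## APPENDIX

We compare (A1) and (A2) with the printed hypotheses of GSV.

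REMARK A.1. GSV take $k$ continuous on $\mathbb R$ and twice continuously differentiable in $(-1,1)$. Their formula (4.8) for $\lambda$ is $-\int\phi\phi''$, written out. Whenever this is finite, (A2) holds and the two definitions of $\lambda$ agree.

To see this, note that
$$\int_{-y}^y\phi'^2=(\phi^2)'(y)-\int_{-y}^y\phi\phi''.$$
Since $\phi(1)=0$, we have $(\phi^2)'(y)\le0$ along a sequence $y\uparrow1$. Thus $\phi'\in L_2$, and so $k'\in L_2$ because $|q(\pm1)|=1$. The boundary term then has a limit. This limit is zero, since otherwise $\phi'^2$ would be of order $(1-y)^{-1}$.

REMARK A.2. Condition (A1) asks for two-sided continuity at $a$ and $b$, as is implicit in Lemma 3.3(a) of GSV. Theorem 4.1 remains true if $f$ is only bounded near $T$, with a continuous positive restriction to $T$.

In that case, one half of each window $[s-1,s+1]$ lies in $[0,L]$, where $p\ge c>0$. On this half, the integral in the definition of $g_s$ has derivative at least $2ck_s$, which keeps $v$ away from zero. Hence $\|\dot\gamma_s\|$ stays bounded, and the proof of (3.4) is unchanged, with $B$ defined on $L_2(\{p>0\})$. The argument of Section 4 applies on $[1,L-1]$, where (3.2) holds with the modulus of continuity of the restriction. The maximum of $\zeta_n$ over the two end intervals is $O_p(1)$ and does not affect the limit.

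**PROPOSITION A.1.** *Let $T=[0,1]$, $k(x)=\frac34(1-x^2)_+$ and $h=n^{-1/5}$. There is a density $f$, continuous and positive on its support $[-1,2]$, for which no coupling satisfies* (3.1) *with $h$ in place of $\omega(h)$.*

PROOF. Take a continuous function $\chi:\mathbb R\to[0,1]$ of period 4 that equals 1 on $[1/2,1]$ and 0 on $[-1,3]\setminus(1/4,5/4)$. For $0\le\alpha\le1$, let $r(\alpha)$ be the value of $\langle\gamma_0,\gamma_{3/2}\rangle$ when $p$ is proportional to $1-\alpha\chi$. The two windows overlap in $[1/2,1]$, so $r(0)=\rho(3/2)<0$ and $r(1)=0$. Thus $r^2$ is a nonconstant rational function, and we can choose $\alpha_j\downarrow0$ in $(0,1)$ with $d_j=|r(\alpha_j)-\rho(3/2)|>0$.

Choose increasing $n_j$ so large that, for $n=n_j$, the number $N_j$ of intervals $[(4i-1)h,(4i+3)h]$ contained in $[2^{-j},2^{1-j}]$ satisfies
$$N_j^{-1/2}+\delta_n+h\sqrt{\log n}\le d_j/j.$$
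Let $f(x)=c\{1-\alpha_j\chi(x/h_{n_j})\}$ on these intervals and $f=c$ on the rest of $[-1,2]$, where $c$ is a normalizing constant. This density is continuous and positive on $[-1,2]$.

For $n=n_j$ and a process $\Gamma$ on $[0,L]$, average $\Gamma(4i)\Gamma(4i+3/2)$ over these $N_j$ values of $i$. For $\Gamma=\zeta_n$ or $\xi_n$, the terms are i.i.d. with bounded variance. The averages are therefore $r(\alpha_j)+o_p(d_j)$ and $\rho(3/2)+o_p(d_j)$, respectively. By (3.4), the average for the studentized $U$-process is $r(\alpha_j)+o_p(d_j)$. A coupling with the stated rate would make it $\rho(3/2)+o_p(d_j)$, a contradiction. □
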